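# Number of Compressed Measurements Needed to Find a Support Set Shared by a Minority of Sensors

Claude

*Autonomous unpublished manuscript*

Abstract—**We study $S$ sensors that observe $K$-sparse signals of length $N$ through independent Gaussian matrices with $M$ rows, in Gaussian noise of fixed known variance. The support sets are arbitrary. A fusion center must report every support set shared by a portion $\alpha$ of the sensors, and none shared by less than $\alpha/2$. We prove three results. 1) If the nonzero entries are i.i.d. from a known sub-Gaussian law, then $M=K+1$ and $S=\alpha^{-C}\log N$ suffice, with a polynomial-time decoder. For arbitrary entries of magnitude at least one and total energy $O(K)$, the same holds with a quasi-polynomial dependence on $1/\alpha$. 2) For Gaussian entries, fixed $\alpha<1/2$, $N\ge 2K$ and $M\le(1-\varepsilon)K$ with $\varepsilon\le 1/2$, every decoder needs $c\exp(cK^{\varepsilon/21})$ sensors, even without noise. 3) For Gaussian entries, fixed $\alpha$, large $K$, $N$ polynomial in $K$ and small $\varepsilon\ge1/\log K$, $\exp(K^{C\varepsilon})\log N$ sensors suffice at $M=(1-\varepsilon)K$. When 2) and 3) both apply, the least $M$ that allows polynomially many sensors is $K-\Theta(K\log\log K/\log K)$.**

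Keywords-Distributed Compressed Sensing, Support Set Recovery, List Decoding, Population Recovery.

## I. INTRODUCTION

In distributed compressed sensing, a fusion center (FC) uses what the signals have in common to reduce the number of measurements per sensor (PSM). Park and Lee [1] propose to describe this common structure by the portion of sensors that have the same support set. They analyze the case in which the portion is one. There they show that $K+1$ noisy measurements per sensor suffice for an exhaustive joint typicality (JT) decoder as the network grows.

This paper treats an arbitrary portion. The FC does not know which sensors agree. The others may all have different support sets, which may differ from the shared one in a single index. Pooling residuals as in [1] no longer works. For i.i.d. entries, the mean of the pooled residual reveals how often each index is used, but not which indices are used together.

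Two questions arise. The first is whether $K+1$ measurements still suffice, and whether the search over support sets can be avoided. The second is whether the sparsity is really the right value of PSM. When all sensors agree it is not, since polynomially many sensors then reveal the support set with $M$ far below $K$ [5][6].

Both answers are positive. For i.i.d. entries with a known sub-Gaussian law and any fixed known noise variance, all support sets of portion at least $\alpha$ are found in polynomial time from $K+1$ measurements at each of $\alpha^{-C}\log N$ sensors (Theorem 1). For Gaussian entries, fixed $\alpha<1/2$ and $N\ge2K$, lowering PSM below $K$ by any fixed percentage makes the required number of sensors exponential in a power of $K$ (Theorem 2). Theorem 3 determines the width of the transition, up to constants, when $N$ is polynomial in $K$.

The decoder uses two tools. The first is an exact identity that turns one compressed vector into a weighted observation of the uncompressed signal in white noise. The second is a tree search whose width is controlled by Kraft's inequality.

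## II. RELATED WORKS

The common support model is due to Duarte *et al.* [2]. Its noisy version was analyzed for one shared matrix by Tang and Nehorai [3], and for different matrices in [1][4]. Ramesh, Murthy and Tyagi [5][6] showed that order $(K/M)^2\log N$ sensors are necessary and sufficient for a common support set when $(\log K)^2\le M<K/2$.

The closest work is [7], by the same authors. It estimates $G$ disjoint support sets, which together account for all the sensors, from $\tilde O(K^4G^4/M^4)$ sensors. We allow any number of support sets with any overlaps, and we ask for exact recovery.

Our problem is a compressed analogue of *population recovery* [8][9], in which one learns a distribution on bit strings from corrupted samples. Polynomial algorithms are known for erasures [10], and for bit flips when the distribution has polynomially many atoms [11]. For bit flips and unrestricted distributions, the sample size is exponential in the cube root of the length [12][13].

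Several of our ideas come from this literature. Extending a string bit by bit and conditioning on minority bits go back to [8][9]. Polynomial extrapolation and the complex-analytic converse follow the approach of [10][12][13]. Signed kernels were used for reductions between statistical models in [14], and Fourier estimates of a null proportion in [15]. To our knowledge, the identity in Lemma 1, the list decoder in Lemma 3 and the three theorems are new.

## III. SYSTEM MODEL

Sensor $s\in\{1,\dots,S\}$ has a signal $\mathbf x_s\in\mathbb R^N$ with support set $T_s$, where $|T_s|=K$ and $1\le K<N$. The FC knows $\mathbf F_s$ and receives

$$\mathbf r_s=\mathbf F_s\mathbf x_s+\mathbf n_s\in\mathbb R^M. \tag{1}$$

The entries of $\mathbf F_s$ are i.i.d. $\mathcal N(0,1)$. Those of $\mathbf n_s$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma^2\ge0$ known. All matrices, signals and noise vectors are independent.

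The sets $T_1,\dots,T_S$ are fixed and arbitrary. The *portion* of a $K$-set $J$ is $\pi(J)=|\{s:T_s=J\}|/S$. We use two models for the nonzero entries.

* **Model A.** They are i.i.d. from a known sub-Gaussian law $\nu$ with $\nu(\{0\})=0$. The *Gaussian model* is the case $\nu=\mathcal N(0,1)$.
* **Model B.** They are fixed and arbitrary, subject to $|x_s(j)|\ge1$ on $T_s$ and $\|\mathbf x_s\|^2\le\Lambda K$, with $\Lambda$ known.

We call $(\nu,\sigma^2)$, or $(\Lambda,\sigma^2)$, the *model parameters*. They determine constants $c_0\in(0,1/4]$ and $c_1\ge1$ such that

$$\mathbb E\exp\big(c_0(\|\mathbf x_s\|^2+\sigma^2)\big)\le e^{c_1K}. \tag{2}$$

**Definition 1:** (*$\alpha$-Recovery*) Let $0<\alpha\le1/2$. A decoder achieves $\alpha$-recovery if its output contains every $K$-set with $\pi(J)\ge\alpha$ and none with $\pi(J)<\alpha/2$.

Logarithms are natural. The symbols $g$ and $\mathbf g$ denote standard Gaussian variables and vectors. Running times count real arithmetic operations, where evaluating an explicit function of one variable or sampling an explicit one-dimensional density costs one operation.

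## IV. LIST-AND-VERIFY DECODER AND EVENTS

The decoder first builds a short list of candidates and then verifies each one. Its first step is applied to every sensor separately.

**Definition 2:** (*Decompression*) Let $a>0$, let $\mathbf F$ have $m\ge2$ rows, and let $\mathbf r\in\mathbb R^m$. For a uniformly random orthonormal pair $(\mathbf u,\mathbf v)$ in $\mathbb R^m$, put

$$w(\mathbf u)=\mathbb E_{\mathbf v}\big[e^{a\langle \mathbf u,\mathbf r\rangle+ia\langle \mathbf v,\math{}\mathbf r\rangle}\,\big|\,\mathbf u\big],\qquad Z=\mathbb E_{\mathbf u}|w(\mathbf u)|.$$

The function $w$ is real, by the symmetry $\mathbf v\to-\mathbf v$. Draw $\mathbf u$ with density $|w|/Z$ relative to the uniform measure, and output

$$\mathbf z=\mathbf F^{\mathrm T}\mathbf u,\qquad \omega=Z\operatorname{sign}w(\mathbf u).$$

Since $w$ depends on $\mathbf u$ only through $\langle\mathbf u,\mathbf r\rangle$, this is a one-dimensional sampling problem.

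For the list stage we assume $M\ge\max(2,K/2)$. We decompress the first $m=\min(M,K+1)$ rows of each sensor with $a=c_0/(24c_1)$, and obtain $(\omega_s,\mathbf z_s)$.

**Definition 3:** (*Detector*) A detector with bound $B\ge1$ is a pair of functions $\psi_0$ and $\psi_1=1-\psi_0$, both with values in $[-B,B]$, such that

$$\mathbb E\psi_0(g)=1,\qquad 0\le\mathbb E\psi_0(ax_s(j)+g)\le\alpha^2/300\quad\text{for all }s\text{ and }j\in T_s.$$

Thus $\psi_0$ tests for the absence of an index and $\psi_1$ for its presence. In Model A, expectations include the signal entries.

**Definition 4:** (*Filter*) A filter is a product $\phi(\mathbf z)=\prod_j\phi_j(z_j)$. Each factor has one of three types:

* *idle*: $\phi_j=1$;
* *hard*, with label $t\in\{0,1\}$: $\phi_j=\psi_t$;
* *soft*, with label $t$: $\phi_j=1-(q/B^2)\psi_{1-t}$, where $q\in[\alpha/30,1/4]$ is a power of two.

Put $L=\log(3/\alpha)$. Let $\Phi$ be the set of labelled filters with at most $2L+1$ hard factors and with $\sum_{\text{soft}}q^2/B^2\le L+1$. The *mass* of a filter is

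$$W(\phi)=\frac1S\sum_s\mathbb E\,\phi(a\mathbf x_s+\mathbf g)\in[0,1].$$

Its estimate $\widehat W(\phi)$ is the average of the numbers $\omega_s\phi(\mathbf z_s)$, each clipped at $\pm200V/\alpha$, where $V=3B^{4L+2}e^{11(L+1)}$.

**Definition 5:** (*List*) A node at depth $j$ consists of $j$ bits and a filter on the first $j$ coordinates. The root has $\phi=1$.

To expand a node $\phi$ at depth $j-1$, compute $\widehat W_t=\widehat W(\phi\cdot\psi_t(z_j))$ for $t=0,1$. Let $t$ attain the smaller value.

1) If $\widehat W_t<\alpha/5$, create one child, with bit $1-t$ and an idle factor.

2) Otherwise put $\hat p=\widehat W_t/(\widehat W_0+\widehat W_1)$, and let $q$ be the power of two in $(\hat p/4,\hat p/2]$. Create a child with bit $t$ and factor $\psi_t$, and a child with bit $1-t$ and factor $1-(q/B^2)\psi_t$. Keep each of these two only if its estimated mass is at least $\alpha/2$.

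The list consists of the strings at depth $N$ with exactly $K$ ones, read as sets. The search aborts if it needs a filter outside $\Phi$, or if some depth has more than $(14B)^{4L}$ nodes.

The soft factor is the main device. It lowers the mass by a fraction of order $q^2/B^2$, and raises the second moment by a fraction of at most the same order. The total loss of mass therefore pays both for the branching and for the variance.

**Definition 6:** (*Verifier*) A verifier with bound $H$ computes from $(\mathbf F_s,\mathbf r_s)$, for each $K$-set $J$, a possibly randomized number $X_{s,J}\in[-H,H]$ such that

$$\big|\mathbb EX_{s,J}-\mathbf 1\{T_s=J\}\big|\le\alpha/8.$$

The decoder outputs the listed sets for which $\hat\pi(J):=S^{-1}\sum_sX_{s,J}\ge3\alpha/4$.

We now define the failure events. Associate a string with each $\phi\in\Phi$ as follows. Bit $j$ is the label of $\phi_j$ if that factor is not idle. Otherwise it is the $t$ that maximizes $W(\phi_1\cdots\phi_{j-1}\psi_t(z_j))$, with ties resolved as zero. Let $\mathcal J$ be the family of $K$-sets obtained in this way. It is deterministic, and $|\mathcal J|\le|\Phi|$. The events are

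$$\mathrm E_1=\{\exists\phi\in\Phi:|\widehat W(\phi)-W(\phi)|>\alpha/100\},$$

$$\mathrm E_2=\{\exists J\in\mathcal J:|\hat\pi(J)-\pi(J)|>\alpha/4\}.$$

## V. PROBABILITIES OF THE FAILURE EVENTS

The first lemma shows that decompression removes the interference between coordinates exactly, without knowledge of $\|\mathbf x\|$.

**Lemma 1:** In Definition 2, $Z\ge1$, and $\omega=1$ whenever $a\|\mathbf r\|\le(m-1)/2$. Suppose that $\mathbf r=\mathbf F\mathbf x+\mathbf n+\mathbf b$, where $\mathbf F$ and $\mathbf n$ are as in (1), and $\mathbf x$ and $\mathbf b$ are fixed. Then every bounded measurable $\phi$ satisfies

$$\mathbb E[\omega\,\phi(\mathbf z)]=\mathbb E\,\phi(a\mathbf x+\mathbf g). \tag{3}$$

**Lemma 2:** A detector exists with $B\le C$ in Model A and with $B\le e^{CL^2}$ in Model B, where $C$ depends only on the model parameters. Moreover, there is an absolute constant $C_1$ such that, with $\Gamma=(2B)^{C_1L}$,

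$$\log|\Phi|\le\Gamma\log N,\qquad \Pr\{\mathrm E_1\}\le2|\Phi|e^{-S/\Gamma}.$$

**Lemma 3:** Outside $\mathrm E_1$, the search does not abort. Its list is contained in $\mathcal J$ and contains every $K$-set with $\pi(J)\ge\alpha$.

The proofs are in Appendix A. By Lemma 3, the decoder achieves $\alpha$-recovery outside $\mathrm E_1\cup\mathrm E_2$. Applying Hoeffding's inequality to $\mathrm E_2$ gives

$$\Pr\{\text{failure}\}\le2N^{\Gamma}\Big(e^{-S/\Gamma}+e^{-S\alpha^2/(128H^2)}\Big). \tag{4}$$

## VI. VERIFICATION RESULTS

The list stage works already at $M\approx K/2$. The threshold near $K$ arises in verification. Above $K$, the single-sensor residual of the JT decoder provides a verifier.

**Proposition 1:** Let $M\ge K+1$. In both models there is a verifier with $H\le\alpha^{-C}$ that uses $O(K^3+L)$ operations per sensor and set. Here $C$ depends only on the model parameters.

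**Proposition 2:** Consider the Gaussian model, and fix $\alpha$, $\sigma^2$ and $\beta>1$. There are constants $C,K_0,\varepsilon_0>0$ with the following property. If

$$K\ge K_0,\quad N\le K^\beta,\quad 1/\log K\le\varepsilon\le\varepsilon_0,\quad M\ge\lfloor(1-\varepsilon)K\rfloor, \tag{5}$$

then there is a polynomial-time verifier with $H\le\exp(K^{C\varepsilon})$.

For the converse, let $0<\varepsilon\le1/2$, $\varepsilon K\ge32$ and $N\ge2K$. Put

$$n=\lfloor\varepsilon K/32\rfloor,\qquad \gamma=5/\varepsilon.$$

Fix a core of $K-n$ indices, and $n$ disjoint pairs of further indices. A string $\mathbf e\in\{0,1\}^n$ selects one index from each pair. Together with the core, this gives a $K$-set $I(\mathbf e)$. Define two laws on $\mathbb R^2$:

$$P_0=\mathcal N(0,1+\gamma)\otimes\mathcal N(0,1),\qquad P_1=\mathcal N(0,1)\otimes\mathcal N(0,1+\gamma).$$

**Proposition 3:** Consider the Gaussian model with $M\le(1-\varepsilon)K$.

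(a) There is a randomized map, not depending on $\mathbf e$, that turns a sample of $\bigotimes_iP_{e_i}$ into the data of a sensor with support set $I(\mathbf e)$, up to total variation $2e^{-n}$.

(b) For each $\alpha<1/2$ there are $c_\alpha,X_\alpha>0$ with the following property. If $K^{\varepsilon/21}\ge X_\alpha$, there are two laws $\mathcal P,\mathcal P'$ on support sets whose single-sensor data are within total variation $\exp(-c_\alpha K^{\varepsilon/21})$, and

$$\mathcal P(I(\mathbf 0)),\ \mathcal P'(I(\mathbf 1))\ge\tfrac{1+2\alpha}4,\qquad \mathcal P(I(\mathbf 1)),\ \mathcal P'(I(\mathbf 0))\le\tfrac\alpha4.$$

The proofs are in Appendices B, C and D.

## VII. THEOREMS AND DISCUSSIONS

**Theorem 1:** Let $M\ge K+1$ and $0<\alpha,\delta\le1/2$. Put $D=\alpha^{-C}$ in Model A and $D=\exp(C\log^3(1/\alpha))$ in Model B, for a suitable $C$ depending only on the model parameters. If

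$$S\ge D\log(N/\delta),$$

then, for every choice of support sets, the decoder achieves $\alpha$-recovery with probability at least $1-\delta$. It uses at most $DS(KN+K^3)$ operations.

*Proof:* By Lemma 2 and Proposition 1, both $\Gamma$ and $H$ are bounded by expressions of the same form as $D$. The probability bound follows from (4) after enlarging $C$.

Decompression costs $O(SKN)$ operations. If each node stores its $S$ running products, the search costs $O(SN(14B)^{4L})$. Verification costs $O(S(K^3+L))$ for each of at most $(14B)^{4L}$ sets. Q.E.D.

The required number of sensors does not grow with $K$ or with the number of distinct support sets. The noise variance need not be below the signal energy, as is assumed in [1].

When $\sigma^2=0$, the signals can be reconstructed as well. Almost surely, $\mathbf r_s$ lies in the span of the columns indexed by a $K$-set $J$ only if $J=T_s$. On the success event, least squares therefore returns $\mathbf x_s$ exactly for every sensor with $\pi(T_s)\ge\alpha$. With $G$ distinct support sets, this covers all but a portion $\alpha G$ of the network.

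**Theorem 2:** For each $\alpha<1/2$ there is $c>0$ with the following property. Consider the Gaussian model with any $\sigma^2\ge0$, $N\ge2K$, $0<\varepsilon\le1/2$ and $M\le(1-\varepsilon)K$. If a decoder of any complexity achieves $\alpha$-recovery with probability at least $2/3$ for every choice of support sets, then

$$S\ge c\exp\big(cK^{\varepsilon/21}\big).$$

*Proof:* Write $X=K^{\varepsilon/21}$. By decreasing $c$, we may assume that $X$ exceeds any given constant depending on $\alpha$. Then $\varepsilon K\ge32$ and $\log n\ge\frac12\log K$.

Draw the support sets independently from $\mathcal P$. There is $S_0(\alpha)$ such that, for $S\ge S_0$, Chebyshev's inequality gives $\pi(I(\mathbf 0))\ge\alpha$ and $\pi(I(\mathbf 1))<\alpha/2$ with probability at least $0.99$. Under $\mathcal P'$ the two sets exchange roles. The decoder thus identifies the law with probability at least $0.66$ in each case. Proposition 3(b) then gives $Se^{-c_\alpha X}\ge0.32$.

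It remains to exclude $S<S_0$. Give all the sensors the same set $I(\mathbf e)$, where $\mathbf e$ has a single one in a uniformly random position. The divergence of $P_1$ from $P_0$ is $\gamma^2/(2+2\gamma)\le\gamma/2$. By Proposition 3(a) and Fano's inequality, the success probability is at most

$$\frac{S_0\gamma/2+\log2}{\log n}+2S_0e^{-n}.$$

Since $\gamma=5\log K/(21\log X)$, this is below $2/3$ for large $X$. Q.E.D.

For $S\ge S_0$, the proof shows more. The FC cannot even choose between two known sets, when one is promised to have portion at least $\alpha$ and the other less than $\alpha/2$.

A promised majority is much easier to find. One row $\mathbf f$ and its measurement $r$ satisfy $\mathbb E[(f(j)^2-1)r^2]=2\cdot\mathbf 1\{j\in T_s\}$. Polynomially many sensors therefore estimate all index frequencies with $M=1$. If a support set has a fixed portion above $1/2$, it consists of the indices with frequency above $1/2$.

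**Theorem 3:** Consider the Gaussian model, and fix $\alpha$, $\sigma^2$ and $\beta>1$. There are $C,K_0,\varepsilon_0>0$ such that, under (5), the decoder achieves $\alpha$-recovery with probability at least $1-\delta$ whenever

$$S\ge\exp\big(K^{C\varepsilon}\big)\log(N/\delta).$$

Its running time is polynomial in $S$ and $N$.

*Proof:* Take $\varepsilon_0\le1/5$, so that the list stage applies. Here $\Gamma$ is a constant. Insert Proposition 2 into (4). Since $K^\varepsilon\ge e$, constant factors are absorbed by enlarging $C$. Q.E.D.

**Corollary 1:** Consider the Gaussian model with fixed $\alpha<1/2$, fixed $\sigma^2$ and $2K\le N\le K^\beta$. Fix $h\ge2$. As $K\to\infty$, the least $M$ for which some $S\le N^h$ allows $\alpha$-recovery with probability at least $2/3$, for every choice of support sets, is

$$K-\Theta\!\left(K\,\frac{\log\log K}{\log K}\right).$$

*Proof:* With $\varepsilon=\log\log K/(C\log K)$, Theorem 3 requires $O(K\log N)$ sensors. With $\varepsilon=42\log\log K/\log K$, Theorem 2 requires $cK^{c\log K}$ sensors. Q.E.D.

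## VIII. CONCLUSIONS AND FUTURE WORKS

In Models A and B, the sufficiency of $K+1$ measurements extends to support sets shared by any fixed portion of the sensors, with $O(\log N)$ sensors and an efficient decoder. In the setting of Corollary 1, PSM must also be asymptotically equal to the sparsity.

The constants have not been optimized, and three questions remain open. The exponents in Theorems 2 and 3 agree only up to a constant factor. The converse is proved only for Gaussian entries. In Model B, we do not know whether the dependence on $1/\alpha$ can be made polynomial.

## APPENDIX

### A. Proofs of Lemmas 1, 2 and 3

*Lemma 1.* The law of $\mathbf u+i\mathbf v$ is invariant under multiplication by a complex number of modulus one. The mean value property of the exponential therefore gives

$$\mathbb E_{\mathbf u,\mathbf v}\,e^{a\langle\mathbf u,\mathbf y\rangle+ia\langle\mathbf v,\mathbf y\rangle}=1\quad\text{for every }\mathbf y\in\mathbb R^m. \tag{6}$$

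In particular $\mathbb E_{\mathbf u}w=1$, so $Z\ge1$.

Put $l=m-1$ and $\Omega(t)=\mathbb E\cos(tv_1)$, where $v_1$ is a coordinate of a uniform unit vector in $\mathbb R^l$. Then

$$w(\mathbf u)=e^{a\langle\mathbf u,\mathbf r\rangle}\,\Omega\big(a\|\mathbf r-\langle\mathbf u,\mathbf r\rangle\mathbf u\|\big).$$

The function $\Omega$ solves $\Omega''+(l-1)\Omega'/t+\Omega=0$. While $\Omega>0$, the function $f=-\Omega'/\Omega$ satisfies

$$f'=1+f^2-(l-1)f/t,$$

and $f\sim t/l$ near zero. Suppose that $f$ first reaches $2t/l$ at some $0<t<l/2$. At that point $f'=2/l-1+4t^2/l^2<2/l$, which is impossible. Hence $\Omega(t)\ge e^{-t^2/l}>0$ on $[0,l/2]$. If $a\|\mathbf r\|\le l/2$, then $w>0$ and $\omega=Z=1$.

For (3), the definition of $\omega$ gives

$$\mathbb E[\omega\phi(\mathbf z)]=\mathbb E\big[e^{a\langle\mathbf u,\mathbf r\rangle+ia\langle\mathbf v,\mathbf r\rangle}\phi(\mathbf F^{\mathrm T}\mathbf u)\big],$$

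where $(\mathbf u,\mathbf v)$ is now uniform and independent of the data. Given this pair, $\mathbf F^{\mathrm T}\mathbf u$ and $\mathbf F^{\mathrm T}\mathbf v$ are independent standard Gaussian vectors. They contribute the factors

$$e^{a^2\|\mathbf x\|^2/2}\,\mathbb E\phi(a\mathbf x+\mathbf g)\qquad\text{and}\qquad e^{-a^2\|\mathbf x\|^2/2}.$$

The noise contributes $e^{a^2\sigma^2/2}e^{-a^2\sigma^2/2}=1$. The remaining factor, which contains $\mathbf b$, averages to one by (6). Q.E.D.

*Lemma 2.* We first construct the detectors. In Model A, let $\xi\sim\nu$, and choose $t$ with $\kappa:=\mathbb E\cos(ta\xi)<1$. Put

$$\psi_0(z)=\frac{e^{t^2/2}\cos(tz)-\kappa}{1-\kappa}.$$

Then $\mathbb E\psi_0(g)=1$ and $\mathbb E\psi_0(a\xi+g)=0$.

In Model B, let $k=\lceil\log_4(300/\alpha^2)\rceil$. Let $U$ be a sum of $2k$ independent uniform variables on $[-2,2]$, and put

$$\psi_0(z)=\mathbb E_U\big[e^{U^2/(2a^2)}\cos(Uz/a)\big].$$

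Then $|\psi_0|\le e^{8k^2/a^2}$ and $\mathbb E\psi_0(ax+g)=(\sin(2x)/(2x))^{2k}$. This equals one at $x=0$ and lies in $[0,4^{-k}]$ for $|x|\ge1$.

Next we bound second moments. Omit the index $s$, and put $\tau^2=\|\mathbf x\|^2+\sigma^2$. Let $\mathrm A=\{a\|\mathbf r\|>(m-1)/2\}$. We have $\|\mathbf r\|^2=\tau^2\chi_m^2$ in law, and $(m-1)/2\ge K/8$. On $\mathrm A$, one of $\tau^2$ and $\chi^2_m$ therefore exceeds $K/(8a)$. Markov's inequality, (2) and $\mathbb Ee^{c_0\chi_m^2}\le e^K$ give

$$\Pr\{\mathrm A\}\le2e^{-2c_1K}.$$

For an independent uniform $\mathbf u$, Jensen's inequality gives

$$\mathbb EZ^8\le\mathbb Ee^{8a\langle\mathbf u,\mathbf r\rangle}=\mathbb Ee^{32a^2\tau^2}\le e^{c_1K}.$$

By Lemma 1, $|\omega^2-\omega|\le2Z^2\mathbf 1_{\mathrm A}$. Apply (3) to $\phi^2$, and then Hölder's inequality with exponents $8,8,4,2$:

$$\begin{aligned}\mathbb E[\omega^2\phi(\mathbf z)^2]&\le\mathbb E\phi(a\mathbf x+\mathbf g)^2+2\,\mathbb E\big[Z\,e^{a\langle\mathbf u,\mathbf r\rangle}\,\mathbf 1_{\mathrm A}\,\phi(\mathbf F^{\mathrm T}\mathbf u)^2\big]\\&\le\mathbb E\phi(a\mathbf x+\mathbf g)^2+2\big(\mathbb E\phi(\mathbf g)^4\big)^{1/2}.\end{aligned} \tag{7}$$

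Both expectations in the last line factor over the coordinates. A hard factor is bounded by $B$. A soft factor has the form $1-y$, with $|y|\le q/B\le1$ and $\mathbb Ey\ge0$. Its second and fourth moments are thus at most $1+11q^2/B^2$. Hence (7) is at most $V$ for every $\phi\in\Phi$.

By (3), the unclipped average has mean $W(\phi)$. Clipping changes this mean by at most $V/(200V/\alpha)=\alpha/200$. Hoeffding's inequality now gives

$$\Pr\{\mathrm E_1\}\le2|\Phi|\exp\big(-S(\alpha/200)^4/(2V^2)\big).$$

Finally, a filter in $\Phi$ has at most $2L+1+900B^2(L+1)/\alpha^2$ factors that are not idle, and each has $O(NL)$ choices. Both claims follow for a large enough $C_1$. Q.E.D.

*Lemma 3.* We show by induction on the depth that every kept node has mass at least $0.49\alpha$, at most $2L$ hard factors, and $\sum_{\text{soft}}q^2/B^2\le L$. This holds at the root, and an idle step preserves it.

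Consider a branching step. Both hard extensions of $\phi$ lie in $\Phi$. Their estimates are at least $\alpha/5$, so their masses are within five percent of these estimates. Put $p=W(\phi\psi_t)/W(\phi)$. Then $p/\hat p\in[0.9,1.11]$, and so

$$0.19\alpha\le p\le0.56,\qquad q\le p\le5q,\qquad \alpha/30\le q\le1/4.$$

Both children therefore lie in $\Phi$, and a kept child has mass at least $0.49\alpha\ge e^{-L}$. The hard child has mass $pW(\phi)$, and the soft child has mass $(1-qp/B^2)W(\phi)$. Multiplying along the path to a kept node gives

$$\prod_{\text{hard}}p\cdot\exp\Big(-\sum_{\text{soft}}q^2/B^2\Big)\ge e^{-L}. \tag{8}$$

Since $0.56<e^{-1/2}$, this completes the induction.

To count the nodes, descend the tree at random. At each branching step, choose the hard child with probability $q^2/B^2$ and the soft child otherwise. By (8), each kept node is reached with probability at least

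$$\prod_{\text{hard}}\Big(\frac p{5B}\Big)^2\exp\Big(-2\sum_{\text{soft}}q^2/B^2\Big)\ge(5B)^{-4L}e^{-2L}\ge(14B)^{-4L}.$$

These probabilities sum to at most one at each depth. Hence the search does not abort.

At an idle step, the rejected bit has mass below $0.21\alpha$, while the node has mass at least $0.49\alpha$. The chosen bit is thus the true maximizer. This shows that the list is contained in $\mathcal J$.

Finally, let $\pi(I)\ge\alpha$, and let $\phi\in\Phi$ have labels that agree with $I$. For a sensor with $T_s=I$, Definition 3 gives

$$\mathbb E\phi(a\mathbf x_s+\mathbf g)\ge1-\frac{\alpha^2}{300}\Big(2L+1+\sum_{\text{soft}}\frac q{B^2}\Big)\ge\frac34.$$

Here we used $\sum q/B^2\le30(L+1)/\alpha$ and $1\le L\le1.11/\alpha$. All other sensors contribute nonnegative amounts, so $W(\phi)\ge3\alpha/4$. The bit of $I$ is therefore never rejected in step 1), and its child is never discarded in step 2). Q.E.D.

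### B. Proof of Proposition 1

Use $K+1$ rows. Choose, as a function of the columns indexed by $J$, a unit vector orthogonal to them. Let $\rho$ be its inner product with $\mathbf r_s$. Given the signal, $\rho\sim\mathcal N(0,\sigma^2+\|\mathbf x_{s,J^c}\|^2)$. Hence

$$Y_t=e^{t^2\sigma^2/2}\cos(t\rho)\quad\text{satisfies}\quad\mathbb EY_t=\mathbb E\exp\big(-t^2\|\mathbf x_{s,J^c}\|^2/2\big).$$

Put $d=|T_s\setminus J|$. Then $d=0$ exactly when $T_s=J$.

In Model B, take $X_{s,J}=Y_t$ with $t^2=2\log(8/\alpha)$. This is a verifier with $H=(8/\alpha)^{\sigma^2}$.

In Model A, $\mathbb EY_t=y(t)^d$, where $y(t)=\mathbb Ee^{-t^2\xi^2/2}$ decreases continuously from one to zero. Let $k=\lceil\log_2(8/\alpha)\rceil$. For $0\le i\le k$, choose $t_i$ with $y(t_i)=(k+i)/(32k)$. The Lagrange weights that extrapolate from these nodes to zero are

$$\ell_i=\prod_{l\ne i}\frac{k+l}{l-i},\qquad |\ell_i|\le\binom{2k}k\binom ki.$$

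Thus $\sum_i|\ell_i|\le8^k$. Put $X_{s,J}=\sum_i\ell_iY_{t_i}$. Its mean is one for $d=0$ and zero for $1\le d\le k$. For $d>k$, its mean has magnitude at most $8^k16^{-k}\le\alpha/8$. Also $H\le8^ke^{t_0^2\sigma^2/2}$, and $t_0$ depends only on $\nu$. Q.E.D.

### C. Proof of Proposition 2

Put $\Delta=\lceil\varepsilon K\rceil$ and keep $K-\Delta$ rows. Fix $J$, omit the index $s$, and put $d=|T\setminus J|$. We call a quantity *negligible* if it is $O(\exp(-K^{2/3}))$, uniformly under (5).

*1) A subspace with little interference.* We use the following result of Szarek [16]. For a $K\times K$ standard Gaussian matrix and $1\le l\le K/2$, the $(K-l)$-th largest singular value is at most $Cl/\sqrt K$, except with probability $Ce^{-cl^2}$. The constants are absolute.

Let $\mathbf F_J$ consist of the columns indexed by $J$. Let the columns of $\mathbf U$ be orthonormal eigenvectors of $\mathbf F_J\mathbf F_J^{\mathrm T}$ for its $\Delta$ smallest eigenvalues. Append $\Delta$ Gaussian rows to $\mathbf F_J$, which cannot decrease its ordered singular values, and take $l=2\Delta$. Except with negligible probability, those $\Delta$ eigenvalues are at most

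$$\lambda:=C_2\Delta^2/K,$$

where $C_2\ge1$ is absolute. Both $\lambda$ and $\Delta$ are at least $K/\log^2K$.

Put $\mathbf b=\mathbf U^{\mathrm T}\mathbf F_J\mathbf x_J$ and $\tau^2=\sigma^2+\|\mathbf x_{J^c}\|^2$. On the preceding event, $\mathbf b$ is Gaussian given $\mathbf F_J$, with covariance at most $\lambda\mathbf I$. So $\|\mathbf b\|^2\le4\lambda\Delta$ except with negligible probability. Given $(\mathbf x,\mathbf F_J)$, the vector $\mathbf U^{\mathrm T}\mathbf r$ has the law of $\mathbf b+\tau\mathbf g$.

*2) Decompression at high gain.* Apply Definition 2 to $(\mathbf U^{\mathrm T}\mathbf F_{J^c},\mathbf U^{\mathrm T}\mathbf r)$, now with

$$a^2=10^{-5}\Delta/\lambda\ge c/\varepsilon.$$

Condition on $(\mathbf x,\mathbf F_J)$ in the event

$$\mathrm G=\{\|\mathbf b\|^2\le4\lambda\Delta,\ \tau^2\le144\lambda\}.$$

By Lemma 1, $\omega\ne1$ requires $\|\mathbf g\|>6\sqrt\Delta$, which has probability at most $e^{-12\Delta}$. A uniform unit vector in $\mathbb R^\Delta$ satisfies $\mathbb Ee^{\langle\mathbf u,\mathbf y\rangle}\le e^{\|\mathbf y\|^2/(2\Delta)}$. Hence

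$$\mathbb EZ^2\le\exp\big(2a^2(\tau^2+\|\mathbf b\|^2/\Delta)\big)\le e^\Delta.$$

By Cauchy–Schwarz, $\mathbb E|\omega-1|$ is negligible. For $0\le\phi\le2$, equation (3) therefore gives, on $\mathrm G$,

$$\mathbb E[\phi(\mathbf z)\mid\mathbf x,\mathbf F_J]=\mathbb E_{\mathbf g}\,\phi(a\mathbf x_{J^c}+\mathbf g)+\text{negligible}. \tag{9}$$

*3) Estimating $y^d$.* Choose $t$ with $p_0:=\Pr\{|g|>t\}=N^{-2}$, and put $p_1=\Pr\{\sqrt{1+a^2}\,|g|>t\}$. We have $t^2\le6\beta\log K$, $K^\varepsilon\ge e$, and $\Pr\{|g|>x\}\ge ce^{-x^2}$ for $x\ge0$. It follows that $p_1\ge K^{-C_3\varepsilon}$, where $C_3$ depends only on $\beta$.

Put $p=K^{-C_3\varepsilon}/4$, and take $\varepsilon_0\le\min(1/5,1/(4C_3))$. Then $p\ge K^{-1/4}/4\ge p_0$ for large $K$.

For each $y\in[1-2p,1-p]$ there is $v\in[0,1]$ with $(1-vp_1)/(1-vp_0)=y$. The function

$$\phi_y(\mathbf z)=\prod_{j\notin J}\frac{1-v\,\mathbf 1\{|z_j|>t\}}{1-vp_0}$$

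takes values in $[0,2]$. Averaging over the Gaussian signal entries as well, $\mathbb E\phi_y(a\mathbf x_{J^c}+\mathbf g)=y^d$. Define the observable event and statistic

$$\mathrm A=\{\|\mathbf U^{\mathrm T}\mathbf r\|^2\le36\lambda\Delta\},\qquad Y_y=\mathbf 1_{\mathrm A}\,\phi_y(\mathbf z).$$

We claim that $\mathbb EY_y-y^d$ is negligible.

Suppose first that $d\le\lambda$. Except with negligible probability, we have $\tau^2\le4\lambda$, $\|\mathbf g\|^2\le4\Delta$ and $\|\mathbf b\|^2\le4\lambda\Delta$. Then both $\mathrm A$ and $\mathrm G$ occur, and (9) proves the claim.

Suppose next that $d>\lambda$. Then $y^d\le e^{-p\lambda}$ is negligible. Given $\tau^2>144\lambda$, the event $\mathrm A$ has probability at most $\Pr\{\chi^2_\Delta\le\Delta/4\}$, since a noncentral chi-square variable dominates a central one. So $\Pr\{\mathrm A\setminus\mathrm G\}$ is negligible. By (9), $0\le\mathbb EY_y\le y^d+\text{negligible}$. The claim follows.

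*4) Extrapolation.* Let $k=\lceil8/(\alpha p)\rceil$ and $\eta=1-p/k$. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, put

$$R(x)=\frac{\mathsf T_k(2x/\eta-1)}{\mathsf T_k(2/\eta-1)}=\sum_{i=0}^k\ell_ix^i.$$

The denominator is at least $1+2pk$, because $\mathsf T_k'(1)=k^2$ and $\mathsf T_k$ is convex on $[1,\infty)$. Thus $R(1)=1$ and $|R|\le\alpha/16$ on $[0,\eta]$. Also $\sum_i|\ell_i|\le\eta^{-k}\mathsf T_k(3)\le2\cdot6^k$.

The points $y_i=(1-p)\eta^i$ lie in $[1-2p,1-p]$. Put $X_{s,J}=\sum_i\ell_iY_{y_i}$. Since $k=O(K^{1/4})$,

$$\mathbb EX_{s,J}=(1-p)^dR(\eta^d)+o(1),$$

uniformly in $d$. For large $K$ this is a verifier, and $H\le4\cdot6^k\le\exp(K^{C\varepsilon})$. Q.E.D.

### D. Proof of Proposition 3

*(a)* Rows can be discarded, so assume $M=\lfloor(1-\varepsilon)K\rfloor$. Let $\mathbf G_0$ contain the $K-n$ core columns, and $\mathbf G_1$ the $2n$ paired columns. Let $\mathbf U$ be an orthonormal basis of the range of $\mathbf G_1$. By [17, Theorem 3.2.11], the matrix

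$$\mathbf C=\big(\mathbf U^{\mathrm T}(\mathbf G_0\mathbf G_0^{\mathrm T})^{-1}\mathbf U\big)^{-1}$$

is standard Wishart, of dimension $2n$, with $K-M+n\ge\varepsilon K$ degrees of freedom.

For an $l\times2n$ standard Gaussian matrix with $l\ge2n$, each of the singular value bounds $\sqrt l\pm(\sqrt{2n}+t)$ fails with probability at most $e^{-t^2/2}$ [18]. Take $t=\sqrt{\varepsilon K}/4$. Except with probability $2e^{-n}$,

$$\|\mathbf G_1\|^2\le5K/4,\qquad\lambda_{\min}(\mathbf C)\ge\varepsilon K/4.$$

On this event $\|\mathbf G_1^{\mathrm T}(\mathbf G_0\mathbf G_0^{\mathrm T})^{-1}\mathbf G_1\|\le\gamma$, that is, $\mathbf G_1\mathbf G_1^{\mathrm T}\preceq\gamma\,\mathbf G_0\mathbf G_0^{\mathrm T}$.

A sample $\mathbf y$ of $\bigotimes_iP_{e_i}$ has the law of $\sqrt\gamma\,\mathbf x'+\mathbf g$, where $\mathbf x'$ is the signal on the paired indices. Draw $\mathbf F$ independently. On the above event, output $\mathbf F$ and

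$$\mathbf G_1\mathbf y/\sqrt\gamma+\mathcal N\big(0,\ \sigma^2\mathbf I+\mathbf G_0\mathbf G_0^{\mathrm T}-\mathbf G_1\mathbf G_1^{\mathrm T}/\gamma\big).$$

Given $\mathbf F$, this vector has exactly the law of $\mathbf r$. This proves (a).

*(b)* Let $f=dP_1/dP_0$ and $\theta=1/(2\gamma)=\varepsilon/10$. A Gaussian integral gives

$$\mathbb E_{P_0}f^{1+\theta}=(1-\theta\gamma)^{-1/2}\Big(1+\frac{\theta\gamma}{1+\gamma}\Big)^{-1/2}\le\sqrt2.$$

So $\mathbb E_{P_0}|f-1|^{1+\theta}\le5/2$. Every complex $y$ satisfies

$$|1+y|-1-\operatorname{Re}y\le\min(|y|^2/2,\,2|y|)\le2|y|^{1+\theta}.$$

Since $\mathbb E_{P_0}(f-1)=0$, it follows that, for complex $t$,

$$\|P_0+t(P_1-P_0)\|_1\le1+5|t|^{1+\theta}.$$

Write $Q_t=(P_0+t(P_1-P_0))^{\otimes n}=\sum_it^iq_i$, and put $\rho=n^{-1/(1+\theta)}$. On the circle $|t|=\rho$ we have $\|Q_t\|_1\le e^5$. Cauchy's formula gives $\|q_i\|_1\le e^5\rho^{-i}$. If two probability laws $\mu_+,\mu_-$ on $[0,\rho/2]$ have the same first $k$ moments, then

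$$\Big\|\int Q_t\,d(\mu_+-\mu_-)\Big\|_1\le e^5\sum_{i>k}2^{-i}=e^52^{-k}. \tag{10}$$

We now construct such laws. Put

$$\kappa=\tfrac12-\alpha,\quad t_0=\frac{\log(4/\alpha)}n,\quad t_1=\frac\rho2,\quad k=\Big\lfloor\frac\kappa3\sqrt{t_1/t_0}\Big\rfloor.$$

We have $\theta/(2+2\theta)\ge\varepsilon/21$ and $n^{\varepsilon/21}\ge K^{\varepsilon/21}/2$. For large $X_\alpha$, this gives $\max(1,c'_\alpha K^{\varepsilon/21})\le k\le n$, for some $c'_\alpha>0$.

By the extremal property of Chebyshev polynomials, every polynomial $R$ of degree at most $k$ satisfies

$$|R(0)|\le\bigg(\frac{1+\sqrt{t_0/t_1}}{1-\sqrt{t_0/t_1}}\bigg)^k\max_{[t_0,t_1]}|R|\le(1+2\kappa)\max_{[t_0,t_1]}|R|.$$

The Hahn–Banach and Riesz theorems give a signed measure $\mu'-\mu''$ on $[t_0,t_1]$, of total variation at most $1+2\kappa$, that represents $R\mapsto R(0)$. Its total mass is one, so its positive part $\mu'$ has mass $A\le1+\kappa$. With $\delta_0$ the point mass at zero, put

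$$\mu_+=(\delta_0+\mu'')/A,\qquad\mu_-=\mu'/A.$$

These probability laws have the same first $k$ moments. Moreover, $\mu_+(\{0\})\ge1-\kappa$, and $\mu_-$ is supported on $[t_0,t_1]$.

Define $\mathcal P$ as the law of $I(\mathbf e)$ for the following random string. With probability $1/2$, draw $t\sim\mu_+$ and i.i.d. Bernoulli$(t)$ bits. Otherwise draw $t\sim\mu_-$ and i.i.d. Bernoulli$(1-t)$ bits. Define $\mathcal P'$ by exchanging $\mu_+$ and $\mu_-$. For large $X_\alpha$,

$$\mathcal P(I(\mathbf 0))\ge\frac{1-\kappa}2=\frac{1+2\alpha}4,\qquad\mathcal P(I(\mathbf 1))\le\frac{t_1^n+e^{-nt_0}}2\le\frac\alpha4.$$

The bounds for $\mathcal P'$ are symmetric.

Exchanging the two coordinates of every pair turns $Q_t$ into $Q_{1-t}$. Hence (10) also bounds the distance between the two mixtures of $\bigotimes_iP_{e_i}$. By (a), the corresponding sensor data are within total variation $e^52^{-k}+4e^{-n}$. This is at most $\exp(-c_\alpha K^{\varepsilon/21})$ for suitable $c_\alpha$ and $X_\alpha$. Q.E.D.
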